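# Sharp Bit-Width Thresholds for Stable Federated Learning with Self-Scaled Weight Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) on mobile devices saves memory and energy by storing weights in a few bits. In the flexible weight quantization (FWQ) scheme of Chen et al., the rounding grid is scaled by the largest current weight. The scale sets the rounding noise and the noise moves the scale, yet the convergence bound treats the scale as a constant. We ask how many bits keep this loop stable. For one device with $2^q$ levels, $d$ weights and smooth strongly convex losses of condition number $\kappa$, we find the exact worst-case growth rate. Training is stable if and only if
$$2^q-1>\tfrac12\sqrt{d-1}\,\big(\sqrt\kappa-1/\sqrt\kappa\big),$$
however small the learning rate is. Below this threshold the weights can grow exponentially on every sample path, and adding devices does not help. For heterogeneous bit-widths we give upper and lower growth rates that meet as the federation grows. For quadratic losses the requirement falls from $\frac12\log_2(\kappa d)$ to $\frac12\log_2(\kappa\ln d)$ bits, which is tight up to an additive constant for one device in high dimension.

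## 1 Introduction

Mobile devices have little memory and battery power, which makes low-precision local training attractive. Chen et al. [1] let every device choose its own bit-width $q_i$ and round its weights stochastically after each update. They bound the resulting error and choose the bit-widths that minimize energy subject to the bound.

Their error term is proportional to the grid scale $s=\|w\|_\infty$. This number is produced by the training run itself. A larger top weight coarsens the grid for all other weights. The coarser grid perturbs the gradients, and these may raise the top weight again. Until this feedback is controlled, the bound says nothing about a long run.

In this paper we ask when the scale stays bounded. To our knowledge, this has not been studied for self-scaled weight quantizers. Our contributions are as follows.

- We compute the worst-case growth factor of FWQ. With $2^q$ levels the formula is exact for one device, and asymptotically exact for large heterogeneous federations. With a common format that has a zero level, the same threshold holds up to a factor $1+O(1/\kappa)$.
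- We show that no bit-width is safe under the assumptions of [1]. On a convex loss with two weights, the average squared gradient tends to its largest possible value.
- For devices with a common format, we show that $\frac12\log_2(\kappa d)+O(1)$ bits are necessary and sufficient. The constant is independent of the number of devices, the number of local steps and the learning rate.
- We show that quadratic losses replace $d$ by $\ln d$, and that this logarithm cannot be removed.

Section 2 reviews related work. Section 3 gives the model and its stability analysis. Section 4 derives the bit-width rules, Section 5 evaluates them, and Section 6 concludes. The theorems are proved in the appendices.

## 2 Related Work

### 2.1 On-device training with low precision

Stochastic rounding on a prescribed grid is well studied. Li et al. [2] bound its error floor, Yang et al. [3] give a lower bound, and [4] analyzes quadratic objectives. Li and De Sa [5] obtain dimension-free bounds, also for floating-point grids. Wang and Mahoney [6] prove matching scaling laws when features are rounded and weights are exact.

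In FL, Kim et al. [7] clip the weights to a fixed range, while Wang et al. [8] assume that the scales are uniformly bounded. Here the scale follows the weights, and its boundedness has to be proved.

### 2.2 Optimization with compressed iterates

The closest work is by Khaled and Richtárik [9], with a distributed extension in [10]. They allow any unbiased compressor of relative variance $\omega$ and prove convergence to a neighbourhood of the minimizer. The condition in [9] holds for $\omega\le1/(73\kappa)$ at learning rate $\eta=1/(4L)$. It forces $\omega\le\eta\mu/8$, so the required precision grows without bound as $\eta\to0$. Divergence at larger $\omega$ is observed there numerically.

For the max-norm quantizer on one device, we show that $\omega<4\kappa/(\kappa-1)^2$ is the exact stability condition. At $\eta=2/(L+\mu)$ its sufficiency follows at once from the contraction of gradient descent. The new parts are sufficiency at all smaller learning rates, necessity for this particular quantizer, and the federated growth rates.

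Dorfman et al. [11, App. A] use a squared hinge to show that unbiased weight noise biases gradient descent. Our counterexamples use that effect and direct the bias into the scale. Beznosikov et al. [12] exhibit exponential divergence for biased compression of gradients. Block-wise scaling is standard [13], [14].

## 3 FL with Self-Scaled Weight Quantization

### 3.1 Preliminary of weight quantization

A *format* is a pair of integers $m\ge3$ and $b\ge2$, with $b$ dividing $d$. Put $h=1/m$. The quantizer $Q$ cuts a vector into consecutive blocks of length $b$. In a block of max-norm $s$, it rounds each entry independently and without bias to one of its two neighbours in
$$s\cdot\{-1,\,-1+2h,\,\dots,\,1-2h,\,1\}.$$
Entries of modulus $s$ are unchanged, so rounding preserves the scale. Scales are stored exactly.

The scheme of [1] has $b=d$. Its level set contains zero, which corresponds to the even value $m=2^q-2$. Using all $2^q$ codes gives the odd value $m=2^q-1$. We treat both, and write
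$$\omega=\frac{b-1}{m^2},\qquad \gamma=\sqrt{1+\omega}.$$
A vector is *representable* if $Q$ leaves it unchanged. All outputs of $Q$, and their scalar multiples, are representable.

### 3.2 FL with flexible weight quantization

Device $i\in\{1,\dots,N\}$ has a loss $F_i$, a format $(m_i,b_i)$ and a weight $\pi_i>0$, with $\sum_i\pi_i=1$. As described in [1], it rounds the server model $x^k$ on receipt and takes $H$ local steps. The server averages in full precision:
$$w_i^0=Q_i(x^k),\qquad w_i^{t+1}=Q_i(w_i^t-\eta g_i^t),\qquad x^{k+1}=\sum_i\pi_iw_i^H. \tag{1}$$
Given $x^k$, the devices run independently.

### 3.3 Stability analysis of FL with FWQ

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Assumption 1.** Each $F_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\in(1,\infty)$. The learning rate satisfies $0<\eta\le2/(L+\mu)$.

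**Assumption 2.** For all $i,t$, we have $\|\nabla F_i(0)\|\le\zeta$ and $\mathbb E[\|g_i^t-\nabla F_i(w_i^t)\|^2\mid\text{past}]\le\sigma^2$.

The *growth factor* $\Lambda$ is the supremum of $\limsup_k\|x^k\|_{L^2}^{1/k}$ over all initial points and all such problems with $\zeta=\sigma=0$. A configuration is *stable* if $\Lambda<1$. Define
$$\alpha=1-\frac{\eta(L+\mu)}2,\qquad\beta=\frac{\eta(L-\mu)}2,\qquad r_i=\alpha+\beta\gamma_i,$$
$$\Lambda_-=\sum_i\pi_ir_i^H,\qquad \Lambda_+=\Big(\Lambda_-^2+\sum_i\pi_i^2\omega_ir_i^{2H}\Big)^{1/2}.$$

**Theorem 1.**

(a) Under Assumptions 1 and 2, for any formats,
$$\|x^{k+1}\|_{L^2}\le\Lambda_+\|x^k\|_{L^2}+\eta(\zeta+\sigma)\max_i\gamma_i\sum_{t<H}r_i^t .$$
If $N=1$ and $k\ge1$, then $\Lambda_+$ can be replaced by $\Lambda_-$.

(b) Let all $m_i$ be odd. There are losses satisfying Assumption 1, independent of $\eta$ and minimized at $0$, such that with exact gradients the first coordinate obeys
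$$\mathbb E\,x_1^k\ge\Lambda_-^k\,x_1^0 .$$
If $x_1^0=\|x^0\|_\infty$, this holds on every sample path. Hence $\Lambda_-\le\Lambda\le\Lambda_+$, and $\Lambda=\Lambda_-$ when $N=1$.

(c) Let all devices share one format with even $m$. The expectation bound in (b) holds with $\omega$ replaced by
$$\tilde\omega=\frac{\omega'}{(1+2\omega')^2},\qquad\omega'=\min\{\omega,\tfrac12\}.$$

*Proof.* See Appendix A. ∎

Part (a) shows that the scale is bounded in mean square whenever $\Lambda_+<1$, even with noisy gradients and heterogeneous data. The squared weights $\pi_i^2$, which govern the error term in [1], appear only in the gap between the two bounds. The main term $\Lambda_-$ does not decrease when devices are replicated.

The analysis in [1] assumes smoothness and bounded gradients, without strong convexity. These assumptions do not control the scale.

**Theorem 2.** Let $N=1$, $d=b=2$, $m\ge3$ and $L,G,s_0>0$. There is a convex $L$-smooth loss $F$, minimized at $0$ and with $\|\nabla F\|\le G$, and an initial point of scale $s_0$, with the following property. For every $0<\eta\le1/L$, the iterates $w^{t+1}=Q(w^t-\eta\nabla F(w^t))$ satisfy $\|w^t\|_\infty\to\infty$ almost surely, and
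$$\frac1R\sum_{t<R}\mathbb E\|\nabla F(w^t)\|^2\ge G^2\Big(1-\frac{1024\,Gm^3}{\eta RL^2s_0}\Big).$$

*Proof.* See Appendix B. ∎

With the learning rate $\eta\propto R^{-1/2}$ of [1], the right side tends to $G^2$, however small $s_0$ is. The scale in Theorem 1 of [1] therefore cannot be read as the size of the initial model or of the nearest minimizer.

## 4 Bit-Width Selection for Stable FWQ

In the model of [1], the computing energy per step increases with the bit-width. We now determine how far the bit-width can be lowered.

### 4.1 General losses

Put
$$m^\star=\tfrac12\sqrt{b-1}\,\big(\sqrt\kappa-1/\sqrt\kappa\big).$$
For every admissible $\eta$,
$$r<1\iff\gamma<\frac{\kappa+1}{\kappa-1}\iff\omega<\frac{4\kappa}{(\kappa-1)^2}\iff m>m^\star. \tag{2}$$

**Corollary 1.** Let all $m_i$ be odd.

1. One device is stable if and only if $m>m^\star$.
2. Devices with a common format are never stable if $m\le m^\star$. If $m>m^\star$ and $\pi_i=1/N$, they are stable once $NH\ge\omega/(2-2r)$.
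3. Every stable configuration satisfies $\sum_i\pi_i\gamma_i<(\kappa+1)/(\kappa-1)$. For $H=1$ this condition is also sufficient, once each device is split into enough copies that share its weight equally.
4. As $H\to\infty$, $\Lambda^{1/H}\to\max_ir_i$. Thus one device with $m_i<m_i^\star$ destabilizes the federation for large $H$, whatever its weight.

*Proof.* Combine Theorem 1 with (2). For item 2, use $\Lambda_+=r^H\sqrt{1+\omega/N}$. For item 3, use $\Lambda_-\ge(\sum_i\pi_ir_i)^H$, and note that splitting fixes $\Lambda_-$ while sending $\Lambda_+$ to $\Lambda_-$. For item 4, both $\Lambda_\pm^{1/H}$ tend to $\max_ir_i$. ∎

For even $m$ the sufficient conditions are unchanged. By Theorem 1(c), a common even format is not stable when $\tilde\omega\ge4\kappa/(\kappa-1)^2$. This covers $m\le m^\star/2$ for all $\kappa\ge34$, and $m\le(1-O(1/\kappa))m^\star$ as $\kappa\to\infty$.

The bound $\Lambda_+$ charges for the rounding of each broadcast, so it exceeds one when $\eta\to0$ with $N$ and $H$ fixed. The next result covers that regime too.

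**Theorem 3.** There is an absolute constant $C$ with the following property. If all devices share a format with $b=d$ and $m\ge C\sqrt{\kappa d}$, then $\Lambda<1$ for all $N$, $\pi$, $H$ and admissible $\eta$.

*Proof.* See Appendix C. ∎

For $\kappa\ge34$, a common single-scale format of either parity therefore needs $\frac12\log_2(\kappa d)+O(1)$ bits.

### 4.2 Quadratic losses

The counterexamples above use a nonlinear gradient to collect the rounding errors of all coordinates into one. Least-squares losses are far more tolerant. Let $\Lambda_{\rm quad}$ be the growth factor over quadratic losses only.

**Theorem 4.**

(a) Let $d\ge3$ and $\nu_i=22\ln d/m_i^2$. For any formats,
$$\Lambda_{\rm quad}\le(1-\eta\mu)^H\Big(1+\sum_i\pi_i^2\big[(1+\nu_i)^{H+1}-1\big]\Big)^{1/2}.$$

(b) Let $N=1$, $m$ odd, $b=d\ge m^4$, $\kappa\ge2$ and $\eta\le1/L$. For an absolute constant $c>0$,
$$\Lambda_{\rm quad}^{1/H}\ge(1-\eta\mu)\Big(1+c\,\eta L\min\Big\{1,\frac{\ln d}{m^2}\Big\}\Big).$$

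*Proof.* See Appendix D. ∎

At $\eta=1/L$, part (a) gives stability for all $N$ and $H$ whenever every $m_i^2\ge22\kappa\ln d$. Conversely, let $\kappa$ exceed an absolute constant and let $d\ge\kappa^3$. If $m^2$ is below a small constant times $\kappa\ln d$, part (b) gives exponential growth at every $\eta\le1/L$. In this range, one device with a tuned learning rate needs $\frac12\log_2(\kappa\ln d)+O(1)$ bits.

### 4.3 Block size

If each scale takes $P$ bits, the memory per weight at the threshold is $\log_2(m^\star+1)+P/b$, up to integer rounding. For large $\kappa$, the part that depends on $b$ is $\frac12\log_2(b-1)+P/b$. Its minimizer is independent of $d$ and $\kappa$, and is about $43$ for $P=32$.

## 5 Performance Evaluation

We evaluate the formulas directly, with $m=2^q-1$. The numbers describe worst cases and are not training experiments.

### 5.1 Impact of block size

A single device is stable exactly when $\kappa$ is below $(\gamma+1)/(\gamma-1)$, which is tabulated here. The last column is one scale for a model of about the size of ResNet-34.

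| $q$ | $b=32$ | $b=4096$ | $b=2.1\times10^7$ |
|---|---|---|---|
| 4 | 31 | 1.59 | 1.007 |
| 8 | 8392 | 65.5 | 1.12 |
| 16 | $5.5\times10^8$ | $4.2\times10^6$ | 820 |

### 5.2 Impact of device heterogeneity

Take 100 equally weighted devices, with $b=4096$, $\kappa=1000$ and $\eta=2/(L+\mu)$. One device uses 8 bits and the others use 16. Then $\Lambda_+<1$ for $H\le104$, while $\Lambda_->1$ for $H\ge105$. The two bounds locate the transition exactly in this example.

## 6 Conclusion

We have determined when the feedback between a max-norm quantizer and its own scale destabilizes FL. The threshold depends on the block size and the condition number. Neither a smaller learning rate nor more devices can compensate for falling below it.

Some cases remain open. For mixed formats with fixed $N$ and very small $\eta H$, our bounds need not decide stability. The quadratic lower bound is proved only for one device and odd $m$. We have also not determined the best accuracy attainable in the stable regime.

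## References

[1] R. Chen, L. Li, K. Xue, C. Zhang, M. Pan and Y. Fang, "Energy efficient federated learning over heterogeneous mobile devices via joint design of weight quantization and wireless transmission," arXiv:2012.11070.

[2] H. Li, S. De, Z. Xu, C. Studer, H. Samet and T. Goldstein, "Training quantized nets: A deeper understanding," arXiv:1706.02379.

[3] G. Yang et al., "SWALP: Stochastic weight averaging in low-precision training," arXiv:1904.11943.

[4] "On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives," arXiv:2612.06845.

[5] Z. Li and C. De Sa, "Dimension-free bounds for low-precision training," NeurIPS, 2019.

[6] Z. Wang and M. W. Mahoney, "Where, when, and how many bits? Scaling laws for SGD with stochastic rounding," arXiv:2610.41074.

[7] M. Kim, W. Saad, M. Mozaffari and M. Debbah, "Green, quantized federated learning over wireless networks: An energy-efficient design," arXiv:2207.09387.

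[8] B. Wang, A. Berg, D. A. E. Acar and C. Zhou, "Towards federated learning with on-device training and communication in 8-bit floating point," arXiv:2407.02610.

[9] A. Khaled and P. Richtárik, "Gradient descent with compressed iterates," arXiv:1909.04716.

[10] S. Chraibi et al., "Distributed fixed point methods with compressed iterates," arXiv:1912.09925.

[11] R. Dorfman, S. Vargaftik, Y. Ben-Itzhak and K. Y. Levy, "DoCoFL: Downlink compression for cross-device federated learning," arXiv:2302.00543.

[12] A. Beznosikov, S. Horváth, P. Richtárik and M. Safaryan, "On biased compression for distributed learning," arXiv:2002.12410.

[13] D. Alistarh et al., "QSGD: Communication-efficient SGD via gradient quantization and encoding," NeurIPS, 2017.

[14] T. Dettmers, M. Lewis, S. Shleifer and L. Zettlemoyer, "8-bit optimizers via block-wise quantization," ICLR, 2022.

[15] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Ch. 9–10.

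## Appendix A: Proof of Theorem 1

### A.1 Additional notation

Let $\Phi(v)=(\mathbb E\|Q(v)\|^2)^{1/2}$, and let $V(v)=\Phi(v)^2-\|v\|^2$ be the rounding variance. For representable $w$ we have $\Phi(w)=\|w\|$. The projection onto a closed convex set $\mathcal K$ is $P_{\mathcal K}$. Note that $\alpha\ge0$ and $\alpha+\beta=1-\eta\mu$.

### A.2 Key lemmas

**Lemma 1 (Rounding on a moving grid).** The function $\Phi$ is $\gamma$-Lipschitz. If $b=d$ and $\omega\le1$, then for representable $w$ and any $z$,
$$V(w+z)\le4\sqrt\omega\,(\|w\|+\|z\|)\,\|z\|. \tag{3}$$

*Proof.* Since $\Phi$ is the Euclidean norm of its values on the blocks, it suffices to treat one block. There $\Phi$ is continuous and positively homogeneous. Up to signs and permutations, the space is covered by finitely many polyhedral cones
$$\{v=(s,u):\ |u_j-sc_j|\le hs\text{ for all }j\},$$
where each $c_j$ is the midpoint of two adjacent levels. On such a cone, entry $j$ has rounding variance $h^2s^2-(u_j-sc_j)^2$. Therefore
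$$\Phi^2=(\gamma^2-\|c\|^2)s^2+2s\langle c,u\rangle .$$
Take $s=1$ and put $y=\langle c,u-c\rangle$. Then $\Phi^2=\gamma^2+\|c\|^2+2y$ and $\Phi\nabla\Phi=(\gamma^2+y,\,c)$. Hence
$$\Phi^2\big(\gamma^2-\|\nabla\Phi\|^2\big)=\omega\|c\|^2-y^2\ge0,$$
by Cauchy–Schwarz and $\|u-c\|^2\le\omega$. Integrating along segments proves the first claim.

At the same point,
$$\tfrac12\nabla V=\big(\omega-\|u-c\|^2+\langle u,u-c\rangle,\ c-u\big).$$
Its norm is at most $\omega+\sqrt\omega\|v\|\le2\sqrt\omega\|v\|$. By homogeneity, $\|\nabla V(v)\|\le4\sqrt\omega\|v\|$ on every cone. Integrating from $w$, where $V=0$, gives (3). ∎

**Lemma 2 (A gap in the representable directions produces drift).** Let $a$ be a unit vector and $0<\theta<\pi/2$. Suppose every nonzero representable vector makes an angle of at least $\theta$ with $a$. Let $\mathcal K$ be the circular cone with axis $a$ and half-angle $\theta/2$, and let
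$$F(w)=\frac\mu2\|w\|^2+\frac{L-\mu}2\operatorname{dist}(w,\mathcal K)^2 .$$
Then $F$ is $L$-smooth, $\mu$-strongly convex and minimized at $0$. For every representable $w$,
$$\langle a,w-\eta\nabla F(w)\rangle\ge(\alpha+\beta\sec\theta)\langle a,w\rangle .$$

*Proof.* Half the squared distance to $\mathcal K$ is convex and $1$-smooth, with gradient $p=w-P_{\mathcal K}w$. This gives the properties of $F$, and $w-\eta\nabla F(w)=(\alpha+\beta)w-2\beta p$. It remains to show
$$-2\langle a,p\rangle\ge(\sec\theta-1)\langle a,w\rangle .$$
The vector $p$ lies in the polar cone, so $\langle a,p\rangle\le0$. This settles the case $\langle a,w\rangle\le0$.

Otherwise $w$ makes an angle $\psi\in[\theta,\pi/2)$ with $a$. In the plane of $a$ and $w$ we find $\|p\|=\|w\|\sin(\psi-\theta/2)$ and $\langle a,p\rangle=-\|p\|\sin(\theta/2)$. Thus
$$\frac{-2\langle a,p\rangle}{\langle a,w\rangle}=\frac{2\sin(\theta/2)\sin(\psi-\theta/2)}{\cos\psi}\ge\frac{2\sin^2(\theta/2)}{\cos\theta}=\sec\theta-1.\qquad∎$$

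**Lemma 3 (Size of the gap).** For odd $m$, Lemma 2 applies with $a=e_1$ and $\tan^2\theta=\omega$. For even $m$, it applies with some $a$ and $\tan^2\theta=\tilde\omega$.

*Proof.* Let $w$ be representable, and let $s$ be the scale of its first block. For odd $m$, every entry of that block has modulus at least $hs\ge h|w_1|$. This proves the first claim.

For even $m$, the number $n=\omega'm^2$ is an integer in $[1,b-1]$. Let $\hat a=(1,h,\dots,h,0,\dots,0)$ have $n$ entries equal to $h$, and let $a=\hat a/\|\hat a\|$. We claim that
$$\|\hat a-w\|^2\ge\frac{\omega'}{1+4\omega'} .$$
If $s\le1/2$, the first coordinate alone contributes at least $1/4$, which suffices. Otherwise put $\lambda=\max\{1-s,0\}$. The entries of the block are multiples of $2hs$, so each is at distance at least $h(1-2\lambda)$ from $h$. Hence $\|\hat a-w\|^2\ge\lambda^2+\omega'(1-2\lambda)^2$, and minimizing over $\lambda$ proves the claim.

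The claim also applies to all multiples of $w$. So the squared sine of the angle between $a$ and $w$ is at least $\omega'/[(1+4\omega')(1+\omega')]$. This is the value of $\sin^2\theta$ when $\tan^2\theta=\tilde\omega$. ∎

### A.3 Main results

**Part (a).** Condition on $x^k=x$, and put $\varepsilon=\eta(\zeta+\sigma)$. By Assumption 1, the map $w\mapsto\nabla F_i(w)-\frac{L+\mu}2w$ is $\frac{L-\mu}2$-Lipschitz. Therefore
$$w_i^t-\eta g_i^t=\alpha w_i^t+z,\qquad\|z\|_{L^2}\le\beta\|w_i^t\|_{L^2}+\varepsilon .$$
The vector $\alpha w_i^t$ is representable. Lemma 1 and unbiasedness of the rounding give
$$\|w_i^{t+1}\|_{L^2}\le r_i\|w_i^t\|_{L^2}+\gamma_i\varepsilon, \tag{4}$$
$$\|\mathbb Ew_i^{t+1}\|\le\alpha\|\mathbb Ew_i^t\|+\beta\|w_i^t\|_{L^2}+\varepsilon .$$
Set $u_i^0=\|x\|$ and $u_i^{t+1}=r_iu_i^t+\varepsilon$. Since $\Phi_i(x)\le\gamma_i\|x\|$, induction gives
$$\|\mathbb Ew_i^t\|\le u_i^t,\qquad\|w_i^t\|_{L^2}\le\gamma_iu_i^t .$$
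The devices are independent, so the cross terms of $\|x^{k+1}\|^2$ involve only their means. Thus
$$\mathbb E\|x^{k+1}\|^2\le\Big(\sum_i\pi_iu_i^H\Big)^2+\sum_i\pi_i^2\omega_i(u_i^H)^2 .$$
The square root of the right side is a norm of $(u_i^H)_i$, and on nonnegative vectors $u$ this norm is at most $\max_i\gamma_iu_i$. Substitute $u_i^H=r_i^H\|x\|+\varepsilon\sum_{t<H}r_i^t$, apply the triangle inequality, and take the $L^2$ norm over $x$.

If $N=1$ and $k\ge1$, then $x^k$ is already representable, and (4) gives the sharper statement directly.

**Parts (b) and (c).** Give each device the loss from Lemmas 2 and 3. The axis $a$ is common to all devices. Every gradient is evaluated at a representable point, and rounding preserves means. Therefore
$$\mathbb E\langle a,x^{k+1}\rangle\ge\sum_i\pi_i(\alpha+\beta\sec\theta_i)^H\,\mathbb E\langle a,x^k\rangle .$$
This proves (b) in expectation, and (c) with the coordinate taken along $a$.

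For the pathwise statement, let $a=e_1$ and let $w$ be representable with $w_1=\|w\|_\infty$. Projection onto $\mathcal K$ multiplies the other coordinates by a common number in $[0,1]$. The gradient step therefore multiplies them by a number in $[\alpha-\beta,\alpha+\beta]$. It multiplies $w_1$ by at least $r_i\ge\alpha+\beta$.

The first coordinate thus remains the largest, and rounding does not alter it. Averaging also preserves the property $w_1=\|w\|_\infty$. Hence $x_1^{k+1}\ge\Lambda_-x_1^k$ on every path. ∎

## Appendix B: Proof of Theorem 2

Put $\epsilon=0$ for odd $m$, and $\epsilon=h$ for even $m$. In the even case $h\le1/4$. Define
$$\mathcal K=\{w:|w_2-\epsilon w_1|\le hw_1/2\},\qquad F(w)=\min_y\Big\{G\operatorname{dist}(y,\mathcal K)+\frac L2\|w-y\|^2\Big\}.$$
This Moreau envelope is convex and $L$-smooth. Its gradient points along $w-P_{\mathcal K}w$ and has length $\min\{G,L\operatorname{dist}(w,\mathcal K)\}$.

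The rays $s(1,\epsilon\pm h)$, $s>0$, are adjacent representable rays, and $\mathcal K$ lies between them. Start at $s_0(1,\epsilon+h)$. Since $\eta\le1/L$, a gradient step stays on the segment from $w$ to $P_{\mathcal K}w$. Rounding then keeps the first coordinate and returns to one of the two rays. At scale $s$ on either ray,
$$hs/4\le\operatorname{dist}(w,\mathcal K)\le hs/2 .$$

Between the rays, consider the positive function
$$W(w)=\frac1{w_1}-\frac{\epsilon w_2}{w_1^2},\qquad\nabla W=\frac1{w_1^2}\Big(-1+\frac{2\epsilon w_2}{w_1},\,-\epsilon\Big).$$
It is affine in $w_2$, so rounding preserves its mean.

The gradient step has direction $(\epsilon+h/2,-1)$ from the upper ray and $(h/2-\epsilon,1)$ from the lower ray. Both vectors have length at most $2$. Their inner products with $w_1^2\nabla W$ equal $-h/2$ for odd $m$. For even $m$ they are at most $-h/2+6h^3\le-h/8$. Along the step we have $w_1\le2s$. So a step from scale $s$ lowers the conditional mean of $W$ by at least
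$$D(s)=\frac{\eta h}{64s^2}\min\Big\{G,\frac{Lhs}4\Big\}.$$
Writing $s_t=\|w^t\|_\infty$ and summing, we get $\sum_t\mathbb ED(s_t)\le W(w^0)\le1/s_0$. The function $D$ is positive and decreasing, so $s_t\to\infty$ almost surely.

If $\|\nabla F(w^t)\|<G$, then $s_t<4G/(Lh)$, and hence $D(s_t)\ge\eta L^2h^3/(1024G)$. The expected number of such steps is at most $1024Gm^3/(\eta L^2s_0)$. At all other steps the gradient has norm $G$. ∎

## Appendix C: Proof of Theorem 3

Let $\zeta=\sigma=0$. We may assume that $\omega\kappa$ is below a small absolute constant. Then $\omega\le1$ and
$$r\le1-\eta\mu+\eta L\omega/4\le1-\eta\mu/2 .$$
Put $T=\eta H$. If $TL\ge1/8$, Theorem 1(a) gives $\Lambda\le\gamma r^H\le\exp(\omega/2-1/(16\kappa))<1$.

Now let $TL<1/8$. We show that $\Phi^2$ contracts in one round. Condition on $x^k=x\ne0$, and write $x^+=x^{k+1}$. By symmetry, assume $x_1=s=\|x\|_\infty$. The numbers $C_1,C_2$ below are absolute constants.

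**Local steps.** We have $\|g_i^t\|\le L\|w_i^t\|$, and rounding does not reduce second moments. Together with (4), this gives $\frac12\|x\|\le\|w_i^t\|_{L^2}\le2\|x\|$ for $t\le H$. Define
$$\Gamma^2=\frac1H\sum_i\pi_i\sum_{t<H}\mathbb E\|g_i^t\|^2\le4L^2\|x\|^2 .$$
By (3), the rounding variance of a step is at most $5\sqrt\omega\,\eta\|w_i^t\|\|g_i^t\|$. Smoothness and strong convexity give $2\langle g_i^t,w_i^t\rangle\ge\mu\|w_i^t\|^2+\|g_i^t\|^2/L$. Expanding each step and summing yields
$$\sum_i\pi_i\mathbb E\|w_i^H\|^2\le\Phi(x)^2-T\Big(\frac\mu4\|x\|^2+\frac{\Gamma^2}{2L}-10\sqrt\omega\|x\|\Gamma\Big). \tag{5}$$
Let $\Delta_i=w_i^H-w_i^0$. Rounding errors are orthogonal martingale differences, so
$$\sum_i\pi_i\mathbb E\|\Delta_i\|^2\le2T^2\Gamma^2+20\sqrt\omega\,T\|x\|\Gamma\le21\,T\|x\|\Gamma. \tag{6}$$

**Mismatch of scales.** Put $s_i=\|w_i^H\|_\infty$, $\hat s=\sum_i\pi_is_i$ and $\bar s=\|x^+\|_\infty$. Rounding preserves scales, so $|s_i-s|\le\eta\sum_t\|g_i^t\|$ and $\sum_i\pi_i\mathbb E|s_i-s|\le T\Gamma$.

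Also $x_1^+\le\bar s\le\hat s$ and $\mathbb Ex_1^+\ge s-T\Gamma$, which give $\mathbb E(\hat s-\bar s)\le2T\Gamma$.

Each $w_i^0$ has max-norm $s$, and so does their average. Hence $|s_i-s|\le\|\Delta_i\|$ and $|\bar s-s|\le\sum_i\pi_i\|\Delta_i\|$. For $\delta_i=|s_i-\bar s|$ we obtain
$$\sum_i\pi_i\mathbb E\delta_i\le4T\Gamma,\qquad\sum_i\pi_i\mathbb E\delta_i^2\le84\,T\|x\|\Gamma. \tag{7}$$

**Averaging.** For $\lambda>0$, interpolate the square function linearly between the nodes $\lambda(1+2h\mathbb Z)$. Let $J_\lambda(y)$ be the sum of this interpolant over the coordinates of $y$. Then $J_\lambda$ is convex, and $\Phi(y)^2=J_{\|y\|_\infty}(y)$ for $y\ne0$.

We can write $J_\lambda(y)=\|y\|^2+\sum_j\lambda^2\varphi(y_j/\lambda)$, where $0\le\varphi\le h^2$ and $\varphi$ is $2h$-Lipschitz. Since $dh^2\le2\omega$, for almost every $\lambda$,
$$|\partial_\lambda J_\lambda(y)|\le4\omega\lambda+3\sqrt\omega\|y\| .$$
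Apply convexity at $\lambda=\bar s$, and then move $\lambda$ to $s_i$ in the $i$-th term. This gives
$$\Phi(x^+)^2\le\sum_i\pi_i\Big[\|w_i^H\|^2+7\sqrt\omega\,\delta_i\big(\|w_i^H\|+\delta_i\big)\Big],$$
which is also true when $\bar s=0$.

Surely $\|w_i^0-x\|\le2\sqrt\omega s$, so $\|w_i^H\|\le3\|x\|+\|\Delta_i\|$. By (6), (7) and Cauchy–Schwarz, the terms containing $\delta_i$ have total mean at most $C_1\sqrt\omega\,T\|x\|\Gamma$. Insert (5) and maximize over $\Gamma$:
$$\mathbb E\Phi(x^+)^2\le\Phi(x)^2-T\Big(\frac\mu4-C_2L\omega\Big)\|x\|^2\le\Big(1-\frac{T\mu}{16}\Big)\Phi(x)^2 .$$
The last step uses $\omega\kappa\le1/(8C_2)$ and $\Phi(x)^2\le2\|x\|^2$. Since $\|x\|\le\Phi(x)$, it follows that $\Lambda<1$. ∎

## Appendix D: Proof of Theorem 4

### D.1 Upper bound

Put $p=2\ln d\ge2$ and $\mathcal M(X)=\sup_{\|a\|=1}\|\langle a,X\rangle\|_{L^p}$. The $L^p$ norm of $\|X\|_\infty$ is at most $d^{1/p}\mathcal M(X)=\sqrt e\,\mathcal M(X)$.

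We use Bonami's inequality [15]: for independent fair signs $\varepsilon_j$, real $y,c_j$ and $p\ge2$,
$$\mathbb E\Big|y+\sum_jc_j\varepsilon_j\Big|^p\le\Big(y^2+(p-1)\sum_jc_j^2\Big)^{p/2}.$$
Given the past, $\xi=Q_i(v)-v$ has independent centred entries bounded by $2h_i\|v\|_\infty$. Replacing each entry by a fair sign of that size can only increase the mean of a convex function. Let $Y$ be determined by the past and let $a$ be fixed. Bonami's inequality and the triangle inequality in $L^{p/2}$ give
$$\|Y+\langle a,\xi\rangle\|_{L^p}^2\le\|Y\|_{L^p}^2+\nu_i\|a\|^2\mathcal M(v)^2, \tag{8}$$
because $4ep\,h_i^2\le\nu_i$.

The matrix $A_i=I-\eta\nabla^2F_i$ has norm at most $\varrho=1-\eta\mu$. Device $i$ rounds the vectors $v_i^0=x^k$ and $v_i^{t+1}=A_iQ_i(v_i^t)$, with errors $\xi_i^t$. By (8),
$$\mathcal M(v_i^t)^2\le\varrho^{2t}(1+\nu_i)^t\mathcal M(x^k)^2 .$$
Moreover,
$$x^{k+1}=\sum_i\pi_iA_i^Hx^k+\sum_i\sum_{t=0}^H\pi_iA_i^{H-t}\xi_i^t .$$
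Apply (8) to these errors one at a time, device by device:
$$\mathcal M(x^{k+1})^2\le\varrho^{2H}\Big(1+\sum_i\pi_i^2\sum_{t=0}^H\nu_i(1+\nu_i)^t\Big)\mathcal M(x^k)^2 .$$
Summing the geometric series and using $\|X\|_{L^2}\le\sqrt d\,\mathcal M(X)$ proves (a). ∎

### D.2 Lower bound

**The loss.** Let $K=\min\{\lfloor d/(m^2+1)\rfloor,\lfloor e^{m^2}\rfloor\}\ge8$. Choose $K$ disjoint groups of coordinates, each with one *hub* and $m^2$ *leaves*. Let $a_k$ equal $1$ at hub $k$, $h/4$ at its leaves, and $0$ elsewhere. Then $\|a_k\|^2=17/16$. Take the quadratic with minimizer $0$ and Hessian
$$LI-\tfrac{16}{17}(L-\mu)\sum_ka_ka_k^{\top}.$$
Its eigenvalues are $\mu$ and $L$. Put $z_k=\langle a_k,w\rangle$ and $\tau=\frac{16}{17}\eta(L-\mu)\in[\frac8{17}\eta L,\eta L]$. The gradient step is
$$v=(1-\eta L)w+\tau\sum_kz_ka_k ,$$
and it maps $z$ to $y=(1-\eta\mu)z$.

**The leaves are always noisy.** Suppose $w$ is representable with scale $s>0$, and all its non-hub entries are $\pm hs$. We start from such a point. Each $z_k$ is within $s/4$ of its hub, so $\frac34s\le\|z\|_\infty\le\frac54s$. The new scale $s'=\|v\|_\infty$ satisfies
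$$s/3\le(1-\eta L+\tfrac34\tau)s\le s'\le\tfrac54s .$$
Every non-hub entry satisfies
$$|v_j|\le(1-\eta L+\tfrac5{16}\tau)hs\le hs'-\tfrac7{16}\tau hs .$$
It is therefore rounded to $\pm hs'$, with variance $h^2s'^2-v_j^2\ge\tau h^2s^2/7$. In particular, the assumed form of $w$ persists.

The next value $z^+$ equals $y$ plus independent centred contributions from the hubs and leaves. Put $Y=\|y\|_\infty\in[\frac38s,\frac54s]$. The contribution $\chi_j$ of leaf $j$ to its group $k(j)$ is $h/4$ times its rounding error. Hence
$$|\chi_j|\le2h^2Y,\qquad\mathbb E\chi_j^2\ge\tau h^4Y^2/175. \tag{9}$$

**A smoothed maximum.** Put $\ell=\frac13\ln(K/2)\le m^2/3$. We use the standard log-sum-exp function, with a temperature proportional to the norm:
$$f_\lambda(z)=\lambda\ln\sum_k2\cosh(z_k/\lambda),\qquad\Psi(z)=f_{\|z\|_\infty/\ell}(z),\qquad\Psi(0)=0 .$$
The function $f_\lambda(z)$ is jointly convex, being the perspective of a convex function. It is nondecreasing in $\lambda$, because its $\lambda$-derivative is an entropy. So $\Psi$ is convex and positively homogeneous. Since $\ln(2K)\le6\ell$, we have $\|z\|_\infty\le\Psi(z)\le7\|z\|_\infty$.

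Choose $k_0$ with $|y_{k_0}|=Y$. By Jensen's inequality, deleting the contributions of all hubs and of group $k_0$ can only lower $\mathbb E\Psi(z^+)$. After this deletion the max-norm is at least $Y$. With $\lambda=Y/\ell$, and $j$ ranging over the remaining leaves,
$$\mathbb E\Psi(z^+)\ge\mathbb Ef_\lambda\Big(y+\sum_j\chi_je_{k(j)}\Big). \tag{10}$$

Let $S_k(z)=\cosh(z_k/\lambda)/\sum_l\cosh(z_l/\lambda)$. By (9), adding any fractions of the contributions to $y$ gives a point of max-norm at most $3Y$. At such points,
$$S_k\le\frac{e^{3\ell}}K=\frac12,\qquad\partial_k^2f_\lambda\ge\frac{S_k(1-S_k)}\lambda\ge\frac{S_k}{2\lambda}.$$
Also $|\chi_j|\le2\lambda/3$, so one leaf changes $S_{k(j)}$ by a factor of at most $2$.

**Growth.** For $u\in[0,1]$, form $Z(u)$ from $y$ by including each remaining leaf independently with probability $u$. Let $Z_{-j}(u)$ omit leaf $j$. Differentiating in $u$ and applying Taylor's theorem, whose linear terms have mean zero, gives
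$$\frac d{du}\mathbb Ef_\lambda(Z(u))=\sum_j\mathbb E\big[f_\lambda(Z_{-j}+\chi_je_{k(j)})-f_\lambda(Z_{-j})\big]\ge\sum_j\frac{\mathbb E\chi_j^2}{16\lambda}\,\mathbb ES_{k(j)}(Z(u)).$$
Each group has $m^2$ leaves, and $\sum_{k\ne k_0}S_k\ge\frac12$. By (9), the right side is at least $\tau h^2\ell Y/5600$. Integrate over $u$, and use (10), $f_\lambda(y)=\Psi(y)$ and $Y\ge\Psi(y)/7$:
$$\mathbb E\Psi(z^+)\ge(1-\eta\mu)\Big(1+\frac{\tau h^2\ell}{39200}\Big)\Psi(z).$$
Since $d\ge m^4$, the number $\ell$ is at least an absolute constant times $\min\{\ln d,m^2\}$. Finally, $\Psi(z)\le9\|w\|$, so iterating this inequality proves (b). ∎
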